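# SHARP TWO-SIDED SAFE SCREENING FOR TVERSKY DECODING UNDER ARBITRARY LABEL DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## Abstract

A segmentation model reports one foreground probability per pixel, and its mask is judged by an overlap score such as Dice or intersection over union (IoU). Recent two-sided screening rules fix most pixels before any optimization is run. Their guarantee concerns a ratio of expected counts, and they can discard pixels that belong to every mask maximizing the expected score. We derive two-sided certificates for the expected Tversky index itself. They take linear time, use only marginal probabilities, and hold for every joint distribution of the labels. For all positive Tversky weights, we determine the best possible inclusion and exclusion thresholds given a lower bound on the optimal score, and we compute such a bound from the marginals. For Dice and IoU, we also find the optimal first-order thresholds in terms of the uncertainty of the probability map. Finally, under a bound on pairwise covariances, every optimal mask agrees with the plug-in mask outside a probability window of optimal order. The earlier certificates are the zero-covariance case of this result.

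## 1 Introduction

Image segmentation asks which pixels or voxels belong to an object. A network supplies foreground probabilities, a decoder turns them into a mask, and the mask is compared with an annotation through a Tversky-type index (TI). Scores are computed image by image and then averaged, so the Bayes decoder maximizes the conditional expectation of a random ratio.

This expectation depends on the joint distribution of the labels, which the network does not report. The labels can be strongly dependent, since an annotator may move an entire boundary or omit an entire lesion. Practical decoders usually assume independence, or replace the expected ratio by a ratio of expectations. For the latter criterion, Anonymous (2026) shows that two closed-form thresholds safely fix both tails of the probability ranking. We ask which pixels the same inexpensive statistics can certify for the Bayes decoder itself when the dependence is unknown.

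### 1.1 Literature Review

**Thresholds for ratios of expectations.** The optimal cutoff for a linear-fractional criterion is a known function of its optimal value (Lipton et al., 2014; Koyejo et al., 2014). Nordström et al. (2022) give a version for segmentation. The optimum can be found in linear time (Hansen et al., 1991).

**Expected scores under independence.** For independent labels, some prefix of the probability ranking is optimal (Lewis, 1995; Natarajan et al., 2015; Dai & Li, 2023). Ye et al. (2012) and Dembczyński et al. (2017) relate expected scores to their plug-in versions in large samples. Moment approximations to the expected ratio appear in Dembczyński et al. (2017) and Wang & Dai (2025), and our covariance argument uses an expansion of this kind.

**Dependent labels.** Waegeman et al. (2014) show that thresholding marginal probabilities can incur large regret, and they maximize the expected F-measure exactly using quadratically many joint probabilities. Maximizing expected IoU contains the NP-hard Jaccard median problem, which has a polynomial-time approximation scheme (Chierichetti et al., 2010). Wang & Dai (2026) study expected-Dice decoding with the independence assumption relaxed.

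**Safe screening.** Fixing variables by a certificate is called persistency in binary optimization (Hammer et al., 1984) and safe screening in sparse learning (El Ghaoui et al., 2010). The closest work is Anonymous (2026), from which we take two ideas: comparing masks that differ in one coordinate, and bounding the optimal score with three reference masks. That paper's Appendix D treats the expected TI for independent labels. Its exclusion threshold there uses sorted probabilities and, for unsmoothed Dice on $d$ pixels, is at most $2/d^2$.

### 1.2 Motivation and Contribution

Plug-in certificates can fail for the expected score with only seven pixels. Let the true mask be $\{1,\dots,6\}$ with probability $3/4$ and $\{7\}$ otherwise. A mask omitting pixel 7 has expected Dice at most $3/4$, while the full mask scores $157/208>3/4$. Every Bayes mask therefore contains pixel 7. Yet its probability $1/4$ is below the plug-in exclusion threshold $18/43$.

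We make three contributions. First, we give two-sided certificates under arbitrary dependence and prove that their thresholds are exactly optimal at every score level (Theorem 1). Second, for Dice and IoU we obtain thresholds from a single uncertainty statistic, with all four leading constants optimal (Theorem 2). Third, we extend the main certificates of Anonymous (2026) to the expected TI under a covariance bound (Theorem 3). To our knowledge, sharp marginal certificates for the expected TI under arbitrary dependence were not previously known.

## 2 Tversky-Type Evaluation Metrics

Fix an image. Let $\mathbf Y\in\{0,1\}^d$ be its random annotation, with $p_j=\mathbb E Y_j$ and $\mu=\sum_jp_j$. We identify a mask with a set $m\subseteq[d]$ and write

$$\mathrm{TP}=\sum_{j\in m}Y_j,\qquad \mathrm{FP}=|m|-\mathrm{TP},\qquad \mathrm{FN}=\sum_{j\notin m}Y_j .$$

Its Tversky index is $Z(m)=N/D$, where

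$$N=\mathrm{TP}+\gamma_N,\qquad D=\mathrm{TP}+\alpha\,\mathrm{FP}+\beta\,\mathrm{FN}+\gamma_D,$$

and $0/0=0$. By Dice and IoU we mean the unsmoothed cases $\gamma_N=\gamma_D=0$ with $\alpha=\beta=1/2$ and $\alpha=\beta=1$, respectively. F-scores have $\alpha+\beta=1$.

**Assumption 1 (Tversky parameters).** *Throughout, $\alpha,\beta>0$, $0\le\gamma_N\le\gamma_D$, and $\mu>0$.*

The expected score and the plug-in criterion are

$$Q(m)=\mathbb E Z(m),\qquad R(m)=\frac{\mathbb EN}{\mathbb ED}.$$

Denote their maxima by $Q^*$ and $\pi^*$. A *Bayes mask* is a maximizer of $Q$.

Put $\kappa=1-\alpha-\beta$ and $h(r)=\alpha r/(1-\kappa r)$, an increasing function on $[0,1]$. The plug-in cutoff is $t^*=h(\pi^*)$. The three *reference masks* are a most probable singleton, the set $\{j:p_j>\alpha/(\alpha+\beta)\}$, and $[d]$. Let $\pi_0$ be the largest value of $R$ among them. Corollaries 1 and 2 of Anonymous (2026) certify inclusion above $p_H$ and exclusion below $p_L$ for the criterion $R$, where

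$$p_L=\min\{\max_jp_j,\ h(\pi_0)\}\ \le\ t^*\ \le\ p_H=\frac{\alpha}{\alpha+\beta}. \tag{1}$$

## 3 Safe Screening for Expected TI Metrics

A Bayes mask need not be a prefix of the probability ranking. We therefore bound the effect of changing one coordinate separately for each realization of $\mathbf Y$, in terms of the realized score. For $z\in[0,1]$, let $a(z)=1-z+\alpha z$ and $b(z)=1-z+\beta z$, and define

$$\begin{aligned}
U_-(z)&=\min\{z\,b(z),\ \beta z\}, & V_+(z)&=\max\{z\,a(z),\ \alpha z\},\\
U_+(z)&=\alpha^{-1}\max\{a(z)b(z),\ 1-z+\alpha\beta z\}, & V_-(z)&=\alpha z^2 .
\end{aligned}$$

Each minimum or maximum compares a quadratic with its chord over $[0,1]$, so the same entry is selected on the whole interval. It follows that $U_-,V_-$ are convex and $U_+,V_+$ are concave.

**Lemma 1 (Pointwise marginal bounds).** *Suppose $\nu=|m|+\gamma_N>0$, and write $Z=Z(m)$. For every $\mathbf Y\in\{0,1\}^d$,*

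$$\begin{aligned}
\nu\,\{Z(m\cup\{j\})-Z\}&\ \ge\ Y_jU_-(Z)-(1-Y_j)V_+(Z) &&\text{if } j\notin m,\\
(\nu-1)\,\{Z-Z(m\setminus\{j\})\}&\ \le\ Y_jU_+(Z)-(1-Y_j)V_-(Z) &&\text{if } j\in m.
\end{aligned}$$

The multipliers on the left are deterministic, and the right sides contain no remainder depending on mask size. This leads to thresholds that are valid for objects of every size. For $r\in(0,1]$, let $\mathcal F_r$ be the set of $(q,z_0,z_1)\in[0,1]^3$ with $qz_1+(1-q)z_0\ge r$, and set

$$\begin{aligned}
P_H(r)&=\max\{q:(q,z_0,z_1)\in\mathcal F_r,\ \ qU_-(z_1)\le(1-q)V_+(z_0)\},\\
P_L(r)&=\min\{q:(q,z_0,z_1)\in\mathcal F_r,\ \ qU_+(z_1)\ge(1-q)V_-(z_0)\}.
\end{aligned}\tag{2}$$

Both feasible sets are compact and contain $(p_H,1,1)$. In the variables $q$, $qz_1$ and $(1-q)z_0$, these are convex programs. They do not involve $d$, $\gamma_N$ or $\gamma_D$.

**Theorem 1 (Sharp two-sided thresholds).** *Fix parameters satisfying Assumption 1.*

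*(a) For every distribution of $\mathbf Y$ and every $r\in(0,Q^*]$, every Bayes mask $m$ satisfies*

$$\{j:p_j>P_H(r)\}\ \subseteq\ m\ \subseteq\ \{j:p_j\ge P_L(r)\}.$$

*Moreover, $P_L(r)>0$.*

*(b) Let $r,q\in(0,1)$. If $q<P_H(r)$, there are a dimension $d$ and a distribution with $Q^*>r$ whose unique Bayes mask omits a coordinate of probability $q$. If $q>P_L(r)$, there are a dimension and a distribution with $Q^*>r$ whose unique Bayes mask contains a coordinate of probability $q$.*

**Corollary 1 (Closed forms).** *If $\beta\le1\le2\alpha+\beta$, which covers IoU and all F-scores, then*

$$P_H(r)=1-\frac{\beta r}{\alpha+\beta}.$$

*For Dice and IoU, the exclusion thresholds are*

$$P_L^{\rm Dice}(r)=\begin{cases}\dfrac{1-\sqrt{1-r^2}}2,& r\le 4/5,\\[2mm] \dfrac{3r-2}2,& r\ge 4/5,\end{cases}\qquad\quad P_L^{\rm IoU}(r)=\frac{1+2r-\sqrt{1+4r(1-r)}}4 .$$

For example, suppose some mask has expected Dice at least $0.9$. Whatever the dependence, every Bayes mask then contains all pixels with probability above $0.55$ and none with probability below $0.35$. Neither number can be improved.

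The marginals supply a valid choice of $r$.

**Lemma 2 (Score bound from marginals).** *Let $s=\sum_{j\in m}p_j$. For every distribution with marginals $\mathbf p$,*

$$Q(m)\ \ge\ \underline Q(m):=\frac{(s+\gamma_N)^2}{(|m|+\gamma_N)\{s+\beta(\mu-s)+\gamma_D\}+(\alpha-1)_+(s+\gamma_N)(|m|-s)},$$

*where $\underline Q(m)=0$ if $s+\gamma_N=0$.*

**Algorithm 1: Two-sided screening under arbitrary dependence**

*Input:* marginal probabilities $\mathbf p$ and parameters $(\alpha,\beta,\gamma_N,\gamma_D)$.

1. Compute the size and probability sum of each reference mask.
2. Let $r>0$ be the largest of their three values of $\underline Q$.
3. Form $H=\{j:p_j>P_H(r)\}$, $L=\{j:p_j<P_L(r)\}$ and $M=[d]\setminus(H\cup L)$.

*Output:* the partition $(H,L,M)$. For every distribution with marginals $\mathbf p$, every Bayes mask contains $H$ and avoids $L$.

**Computational cost and workspace.** The thresholds require one scan, a constant number of accumulators, and the constant-size calculation (2). A second scan forms the partition. The statistics collected are exactly those needed for (1).

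**Confident probability maps.** Let $v=\sum_j\min\{p_j,1-p_j\}$, the expected number of errors made by the cutoff $1/2$. The ratio $v/\mu$ alone gives certificates that are optimal to first order.

**Theorem 2 (Optimal first-order thresholds).** *Suppose $\varepsilon=v/\mu\le1/4$. For every distribution with marginals $\mathbf p$, every Bayes mask obeys the following rules.*

| Metric | Excludes $j$ if | Includes $j$ if |
|---|---|---|
| Dice | $p_j<\frac12-\frac32\varepsilon$ | $p_j>\frac12+\frac{\varepsilon}{16(1-3\varepsilon)}$ |
| IoU | $p_j<\frac12-\varepsilon$ | $p_j>\frac12+\frac12\varepsilon$ |

*The leading coefficients $3/2$, $1/16$, $1$ and $1/2$ are optimal. For any smaller coefficient $c\ge0$, the corresponding threshold $1/2\mp c\varepsilon$ fails for distributions with arbitrarily small $\varepsilon$.*

For IoU, each unresolved coordinate contributes at least $1/4$ to $v$. When $\varepsilon\le1/4$, an exact Jaccard median can therefore be found by evaluating at most $2^{4v}$ masks, regardless of $d$.

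**Bounded covariances.** Information about dependence can narrow the unresolved range. The next result also allows soft labels $\mathbf Y\in[0,1]^d$, with the formulas of Section 2 unchanged.

**Theorem 3 (Extension of the plug-in certificates).** *Suppose $\mathbf Y\in[0,1]^d$ and*

$$\sum_{i=1}^d|\operatorname{Cov}(Y_i,Y_j)|\le\chi\,p_j\qquad\text{for every } j. \tag{3}$$

*Let $K=\max\{1,\alpha,\beta\}/\min\{1,\alpha,\beta\}$ and $w=16K^3\chi/(\mu\pi^*)$. Then every Bayes mask satisfies*

$$\{j:p_j>t^*+w\}\ \subseteq\ m\ \subseteq\ \{j:p_j\ge t^*-w\}.$$

*In particular, with $w_0=16K^3\chi/(\mu\pi_0)$, the closed-form thresholds $p_H+w_0$ and $p_L-w_0$ are safe for $Q$.*

Taking $\mathbf Y\equiv\mathbf p$ gives $Q=R$ and $\chi=0$. Under Assumption 1, this recovers Corollaries 1 and 2 of Anonymous (2026).

Pairwise independent labels satisfy (3) with $\chi=1$. If each label is correlated with at most $k$ labels, counting itself, one may take $\chi=k$. For fixed $k$ and $\pi_0$ bounded away from zero, the plug-in certificates thus extend to the expected score with slack $O(1/\mu)$.

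## 4 Extremal Distributions and Examples

### 4.1 A Family of Extremal Distributions

All our sharpness statements use one construction. Take finitely many *scenarios* $(y_k,x_k,f_k)\in\{0,1\}\times(0,1]\times[0,\infty)$ with probabilities $\omega_k$. The coordinates consist of a distinguished pixel $j$, a core $C$ of size $n$, and a background of size $n^2$.

In scenario $k$, set $Y_j=y_k$. Mark as foreground a uniformly random subset of $\lfloor x_kn\rfloor$ core pixels and a uniformly random subset of $\lfloor f_kn\rfloor$ background pixels. Define

$$D_k=x_k+\alpha(1-x_k)+\beta f_k,\qquad \zeta_k=\frac{x_k}{D_k},\qquad g_k=\frac{y_kb(\zeta_k)-(1-y_k)\alpha\zeta_k}{D_k},$$

and let $\Gamma=\sum_k\omega_kg_k$.

**Lemma 3 (Bayes masks of the construction).** *Suppose $\Gamma\ne0$. For all sufficiently large $n$, the unique Bayes mask is $C\cup\{j\}$ if $\Gamma>0$, and $C$ if $\Gamma<0$. Moreover, $Q^*\to\sum_k\omega_k\zeta_k$.*

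This also shows that the order $\chi/\mu$ in Theorem 3 cannot be improved. For IoU and $f\in(0,1]$, give scenario $(1,1,f)$ probability $q=1/2+f/7$, and give $(0,1,0)$ the remaining probability. Then $\Gamma=q/(1+f)-(1-q)<0$, so the Bayes mask omits $j$ for large $n$.

The core is deterministic, and at most $fn+1$ other pixels are positive. Summing $|\operatorname{Cov}(Y_i,Y_l)|\le\mathbb E[Y_iY_l]+p_ip_l$ over $i\notin C$ gives (3) with $\chi=2(fn+1)$. For large $n$, we have $\chi/\mu\le3f$ and $\pi^*\ge n/\mu\ge1/3$. Since $t^*\le1/2$, the omitted pixel has $p_j\ge t^*+\chi/(21\mu)$.

### 4.2 A Bimodal Probability Map

Anonymous (2026) uses probabilities drawn from $\frac12\mathrm{Beta}(3,0.1)+\frac12\mathrm{Beta}(0.1,3)$ to imitate medical probability maps. As $d\to\infty$, the statistic $\varepsilon$ converges to a value below $2/31$. Theorem 2 then leaves only probabilities in $[0.403,0.505]$ unresolved for Dice. The mixture density on this interval is below $0.095$. In the limit, more than 99% of pixels are therefore certified simultaneously for every joint distribution with these marginals.

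## 5 Discussion

Marginal probabilities do not determine the Bayes mask, but they determine it outside an explicit band. Theorem 1 gives the exact band for a given score guarantee. Theorem 3 gives a band around the plug-in cutoff that shrinks as dependence weakens relative to object size.

Our optimality statements concern the stated information: $r$ in Theorem 1, $\varepsilon$ to first order in Theorem 2, and the order in $\chi/\mu$ in Theorem 3. A rule using the whole vector $\mathbf p$ may certify more, and the constant in Theorem 3 is not optimized. The guarantees assume correct marginals, and deciding the unresolved pixels generally requires joint information. We report no hardware experiments.

## A Technical Proofs

### A.1 Proof of Lemma 1

Let $W=D-N=\alpha\,\mathrm{FP}+\beta\,\mathrm{FN}+\gamma_D-\gamma_N$. Since $\nu=N+\mathrm{FP}>0$, we have $D>0$ and

$$N\le\nu,\qquad \alpha\nu\le W+\alpha N=a(Z)D,\qquad W+\beta N=b(Z)D. \tag{4}$$

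*Adding a coordinate.* For $j\notin m$, direct subtraction gives

$$Z(m\cup\{j\})-Z=\begin{cases}b(Z)/(D+1-\beta),&Y_j=1,\\ -\alpha Z/(D+\alpha),&Y_j=0.\end{cases}\tag{5}$$

If $Y_j=0$, then (4) gives $\nu\alpha Z/(D+\alpha)\le Za(Z)\le V_+(Z)$.

If $Y_j=1$, then $W\ge\beta$. Since $\nu\ge N=ZD$, the gain multiplied by $\nu$ is at least

$$Z\,\frac{W+\beta N}{D+1-\beta}.$$

For $\beta\ge1$, this is at least $Zb(Z)$. For $\beta\le1$, it is at least $\beta Z$, because

$$W+\beta N-\beta(D+1-\beta)=(1-\beta)(W-\beta)\ge0.$$

In both cases it is at least $U_-(Z)$.

*Removing a coordinate.* Let $j\in m$, and first suppose $Y_j=0$. Then $\mathrm{FP}\ge1$, so $\nu-1\ge N$. If $N=0$, both scores vanish and the claim holds. Otherwise,

$$(\nu-1)\{Z(m\setminus\{j\})-Z\}=\frac{(\nu-1)\alpha Z}{D-\alpha}\ge\frac{N\alpha Z}{D}=V_-(Z).$$

Now suppose $Y_j=1$, so that $N\ge1$. The loss from removal is $b(Z)/(D-1+\beta)$. By (4), it suffices to prove

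$$\frac{\{W+\alpha(N-1)\}\,b(Z)}{D-1+\beta}\le\alpha U_+(Z). \tag{6}$$

If $\max\{\alpha,\beta\}\ge1$, then $(1-\beta)a(Z)\le\alpha$, since $0\le a(Z)\le\max\{1,\alpha\}$. Hence

$$W+\alpha(N-1)=a(Z)D-\alpha\le a(Z)(D-1+\beta),$$

and the left side of (6) is at most $a(Z)b(Z)$.

If $\alpha,\beta\le1$, use the identity

$$\begin{aligned}&(W+\alpha\beta N)(D-1+\beta)-\{W+\alpha(N-1)\}(W+\beta N)\\&\qquad=W\{(1-\alpha)(1-\beta)(N-1)+\alpha\beta\}+\alpha\beta^2N\ \ge\ 0.\end{aligned}$$

It bounds the left side of (6) by $(W+\alpha\beta N)/D=1-Z+\alpha\beta Z$. ∎

### A.2 Proof of Theorem 1(a)

Let $m$ be a Bayes mask. Since $Q(m)\ge r>0$, we have $\nu>0$. Fix $j$, and put $q=p_j$ and $z_y=\mathbb E[Z(m)\mid Y_j=y]$. If the conditioning event is null, choose $z_y\in[0,1]$ arbitrarily. Then $(q,z_0,z_1)\in\mathcal F_r$.

If $j\notin m$, optimality, Lemma 1 and Jensen's inequality conditional on $Y_j$ give

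$$0\ge\nu\{Q(m\cup\{j\})-Q(m)\}\ge qU_-(z_1)-(1-q)V_+(z_0).$$

Thus $q\le P_H(r)$. If $j\in m$, then $\nu\ge1$, and in the same way

$$0\le(\nu-1)\{Q(m)-Q(m\setminus\{j\})\}\le qU_+(z_1)-(1-q)V_-(z_0).$$

Thus $q\ge P_L(r)$.

Finally, $q=0$ in the second program of (2) forces $z_0=0$, contradicting $r>0$. The minimum is attained, so $P_L(r)>0$. ∎

### A.3 Proof of Lemma 3

We have $Q(C)\to\bar\zeta:=\sum_k\omega_k\zeta_k>0$. Background pixels have probability $O(1/n)$. For large $n$, Theorem 1(a) with $r=\bar\zeta/2$ therefore excludes them from every Bayes mask.

Suppose that, for infinitely many $n$, some Bayes mask $m_n$ misses part of $C$. Pass to a subsequence on which $|m_n\cap C|/n\to u\in[0,1]$. In scenario $k$, the number of positive pixels in $m_n\cap C$ is hypergeometric with variance at most $n$. Hence, in probability,

$$\frac Nn\to ux_k,\qquad \frac Dn\to D_k(u):=ux_k+\alpha u(1-x_k)+\beta\{(1-u)x_k+f_k\}>0.$$

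Bounded convergence gives $Q(m_n)\to\sum_k\omega_k\,ux_k/D_k(u)$. As $D_k(u)$ is affine, the derivative of $ux_k/D_k(u)$ is $x_kD_k(0)/D_k(u)^2>0$. Since $Q(m_n)\ge Q(C)$, it follows that $u=1$.

In scenario $k$, we have $D\ge\min\{1,\beta\}\lfloor x_kn\rfloor$, so $n$ times (5) is uniformly bounded for large $n$. A missing core pixel is positive with conditional probability tending to $x_k$. Therefore $n$ times the expected gain from adding it converges to

$$\sum_k\omega_k\frac{x_kb(\zeta_k)-(1-x_k)\alpha\zeta_k}{D_k}=\sum_k\omega_k\frac{\beta\zeta_k(x_k+f_k)}{D_k}>0.$$

This contradicts optimality.

For large $n$, the only candidates are thus $C$ and $C\cup\{j\}$. By (5), $n\{Q(C\cup\{j\})-Q(C)\}\to\Gamma$, which proves both claims. ∎

### A.4 Proof of Theorem 1(b)

Each score $z\in(0,1]$ can be realized by two types of scenario:

- A *large* scenario has $x_k=1$ and $f_k=(1/z-1)/\beta$. Then $\zeta_k=z$ and $1/D_k=z$.
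- A *small* scenario has $x_k=\alpha z/a(z)$ and $f_k=0$. Then $\zeta_k=z$ and $1/D_k=a(z)/\alpha$.

Suppose $q<q'=P_H(r)$, and let $(q',z_0,z_1)$ attain the maximum in (2). Let a random pair $(y,z)$ equal $(1,z_1)$ with probability $q'$, and $(0,z_0)$ otherwise. If $U_-$ is the chord of its quadratic, replace $z_1$ by a Bernoulli variable with mean $z_1$. Do the same for $z_0$ if $V_+$ is a chord. Then

$$\mathbb Ez\ge r,\qquad \mathbb E[y\,z\,b(z)-(1-y)\,z\,a(z)]\le0. \tag{7}$$

Mix in the point $(y,z)=(0,1)$ with weight $1-q/q'$. This gives $\mathbb Ey=q$. It also makes both inequalities strict, because $r<1$ and $a(1)=\alpha>0$. By continuity, they stay strict when any value $z=0$ is replaced by a sufficiently small positive number.

Realize the atoms with $y=1$ as large scenarios and those with $y=0$ as small scenarios. The second expectation in (7) is then $\Gamma$. For large $n$, Lemma 3 gives $Q^*>r$ and a unique Bayes mask omitting $j$, while $p_j=q$.

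For $q>q'=P_L(r)$, start from a minimizer in (2), and randomize $z_1$ as above if $U_+$ is a chord. This gives

$$\mathbb Ez\ge r,\qquad \mathbb E[y\,a(z)b(z)/\alpha-(1-y)\alpha z^2]\ge0.$$

Mix in $(1,1)$ with weight $(q-q')/(1-q')$, so that $\mathbb Ey=q$ and both inequalities are strict. Perturb zero scores as before. Now realize $y=1$ by small scenarios and $y=0$ by large ones. The second expectation is $\Gamma>0$, and Lemma 3 completes the proof. ∎

### A.5 Proof of Corollary 1

If $\beta\le1\le2\alpha+\beta$, then $U_-(z)=\beta z$, and $\beta z+V_+(z)$ is nondecreasing on $[0,1]$. Any feasible triple for $P_H(r)$ therefore satisfies

$$\beta r\le(1-q)\{\beta z_0+V_+(z_0)\}\le(1-q)(\alpha+\beta).$$

The value $q=1-\beta r/(\alpha+\beta)$ is attained with $z_0=1$ and $z_1=\alpha(1-q)/(\beta q)\le1$.

For $P_L$, we maximize $\rho=qz_1+(1-q)z_0$ at fixed $q\le1/2$. For Dice, the constraint is $q(4-3z_1)\ge(1-q)z_0^2$. Hence

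$$3\rho\le4q+(1-q)(3z_0-z_0^2),\qquad z_0\le\min\Big\{1,\ 2\sqrt{q/(1-q)}\Big\}.$$

The first bound increases in $z_0\in[0,1]$. For $q\le1/5$, the maximum of $\rho$ is thus $2\sqrt{q(1-q)}$, attained with $z_1=0$. For $1/5\le q\le1/2$, it is $(2+2q)/3$, attained with $z_0=1$ and $z_1=(5q-1)/(3q)$.

For IoU, the constraint is $q\ge(1-q)z_0^2$, so the maximum is $q+\sqrt{q(1-q)}$.

Both maxima increase continuously from $0$ to $1$ on $[0,1/2]$, and inverting them gives the formulas. The bounds $3z_0-z_0^2\le2$ and $\sqrt{q(1-q)}\le1/2$ also show, for all $r\in(0,1]$, that

$$P_L^{\rm Dice}(r)\ge\frac{3r-2}2,\qquad P_L^{\rm IoU}(r)\ge r-\frac12. \tag{8}$$

∎

### A.6 Proof of Lemma 2

Write $\bar N=s+\gamma_N$ and $\nu=|m|+\gamma_N$. Since $N^2=Z\cdot ND$, the Cauchy–Schwarz inequality gives $\bar N^2\le Q(m)\,\mathbb E[ND]$. Also,

$$ND=\nu N+(\alpha-1)N(\nu-N)+N(\beta\,\mathrm{FN}+\gamma_D-\gamma_N).$$

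Using $0\le N\le\nu$ and the concavity of $N(\nu-N)$ in $N$, we obtain

$$\mathbb E[ND]\le\nu\bar N+(\alpha-1)_+\bar N(\nu-\bar N)+\nu\{\beta(\mu-s)+\gamma_D-\gamma_N\}.$$

The right side is the denominator of $\underline Q(m)$. ∎

### A.7 Proof of Theorem 2

*Safety.* Let $A=\{i:p_i>1/2\}$ and $s=\sum_{i\in A}p_i$. Then $v=|A|+\mu-2s$, and $A$ is nonempty because $v<\mu$. For both metrics, Lemma 2 gives

$$Q^*\ge\frac{s^2}{|A|\mu}\ge\frac{2s-|A|}{\mu}=1-\varepsilon.$$

Theorem 1(a), Corollary 1 and (8) now give both exclusion thresholds, and the inclusion threshold $(1+\varepsilon)/2$ for both metrics.

To sharpen inclusion for Dice, let $m$ be a Bayes mask of size $\tau$, and let $j\notin m$. Here $\tau\ge1$ because $Q^*>0$. Write $T=\mathrm{TP}\le\tau$ and $F=\mathrm{FN}$. If $Y_j=1$, adding $j$ gains

$$\begin{aligned}\frac{2(\tau+F)}{(\tau+T+F)(\tau+T+F+1)}&\ge\frac1{2\tau+1}\left\{1-\frac{F(F-1)}{(2\tau+F)(2\tau+F+1)}\right\}\\&\ge\frac{1-F/(8\tau)}{2\tau+1}.\end{aligned}$$

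The first inequality replaces $T$ by $\tau$, and the second uses $(2\tau+F)^2\ge8\tau F$. If $Y_j=0$, the loss is at most

$$\frac{2T}{(\tau+T)(\tau+T+1)}\le\frac1{2\tau+1},$$

because $(\tau+T)(\tau+T+1)-2T(2\tau+1)=(\tau-T)^2+\tau-T\ge0$. Optimality therefore implies

$$p_j\le\frac12+\frac{\mathbb EF}{16\tau}.$$

Every omitted coordinate has $p_i\le(1+\varepsilon)/2$, so $\mathbb EF\le v(1+\varepsilon)/(1-\varepsilon)$. Together with $\tau\ge\mu-\mathbb EF$, this yields

$$\frac{\mathbb EF}{\tau}\le\frac{\varepsilon(1+\varepsilon)}{1-2\varepsilon-\varepsilon^2}\le\frac{\varepsilon}{1-3\varepsilon}.$$

*Optimality.* Both metrics have $\alpha=\beta$. In Lemma 3, give a scenario $(y,x,f)$ with $1-x+f>0$ a small probability $\omega$, and let $g$ be its value of $g_k$. Divide the remaining probability between $(1,1,0)$ and $(0,1,0)$ so that $p_j=q$. Put

$$e=\omega(1-x+f),\qquad \sigma=\frac{\alpha(2y-1)-g}{2\alpha(1-x+f)}.$$

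Then

$$\Gamma=2\alpha\left(q-\tfrac12-\sigma e\right),\qquad \lim_{n\to\infty}\varepsilon=\frac{e}{1+\omega(x+f-1)}.$$

Given $0\le c<|\sigma|$, choose $c'\in(c,|\sigma|)$ and $q=1/2+\operatorname{sign}(\sigma)c'e$. Take $\omega$ small and then $n$ large. If $\sigma>0$, the Bayes mask omits $j$ although $p_j>1/2+c\varepsilon$. If $\sigma<0$, it contains $j$ although $p_j<1/2-c\varepsilon$. The following scenarios give the four constants.

| Metric | Scenario | $g$ | $\sigma$ |
|---|---|---|---|
| Dice | $(1,1,2)$ | $3/8$ | $1/16$ |
| Dice | $(1,x,0)$ | $2/(1+x)^2$ | $\to-3/2$ as $x\downarrow0$ |
| IoU | $(1,1,f)$ | $1/(1+f)$ | $\to1/2$ as $f\downarrow0$ |
| IoU | $(0,1,f)$ | $-1/(1+f)^2$ | $\to-1$ as $f\downarrow0$ |

∎

### A.8 Proof of Theorem 3

Put $\lambda=\min\{1,\alpha,\beta\}$, $\Lambda=\max\{1,\alpha,\beta\}$, $\delta=\chi/\mu$ and $S=\sum_iY_i$. Both $\Lambda$ and $1/\lambda$ are at most $K$. Bars denote expectations, and $\|\cdot\|$ is the $L^2$ norm.

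For any mask, $\bar D\ge\lambda\mu$ and $D\ge\lambda(|m|+\gamma_N)\ge\lambda\bar N$. Moreover, $D$ is affine in $\mathbf Y$, with coefficients of absolute value at most $\Lambda$. With $X=D/\bar D$, these facts and (3) give

$$\begin{gathered}
\|N-\bar N\|\le\mu\sqrt\delta,\qquad \|S-\mu\|\le\mu\sqrt\delta,\qquad \|D-\bar D\|\le\Lambda\mu\sqrt\delta,\\
\|X-1\|\le K\sqrt\delta,\qquad |\operatorname{Cov}(Y_j,X)|\le K\delta,\qquad X\ge\lambda R(m).
\end{gathered}\tag{9}$$

*Step 1: comparing the objectives.* From $Z=ZX(2-X)+Z(X-1)^2$ and $ZX=N/\bar D$, we obtain

$$Q(m)-R(m)=-\frac{\operatorname{Cov}(N,X)}{\bar D}+\mathbb E[Z(X-1)^2]\in[-K^2\delta,\ 2K^2\delta].$$

From now on, let $m$ be a Bayes mask and write $R=R(m)$. Comparison with a maximizer of the plug-in criterion gives $R\ge\pi^*-3K^2\delta$.

The theorem is vacuous if $w\ge1$, so assume $w<1$. Then $R\ge13\pi^*/16>0$. On $[0,1]$, we have $0<h'\le\alpha/\min\{1,\alpha+\beta\}^2\le K$. Hence

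$$t^*-3K^3\delta\le h(R)\le t^*. \tag{10}$$

*Step 2: expanding a one-coordinate change.* Fix $j$, and use primes for the mask obtained from $m$ by flipping $j$. Define

$$B=D-\kappa N=\alpha|m|+\beta S+\gamma_D-\kappa\gamma_N,\qquad \xi=Y_jB-\alpha N.$$

Then $\bar B\ge\beta\mu\ge\lambda\mu$ and $\alpha\bar N/\bar B=h(R)$.

Adding $j$ to a mask increases $N$ by $Y_j$ and $B$ by $\alpha$, so $\xi'=\xi$. Since $\xi=D\{Y_jb(Z)-(1-Y_j)\alpha Z\}$, it follows that

$$|\xi|\le\Lambda\min\{D,D'\}. \tag{11}$$

Direct subtraction gives

$$\Delta:=Q(m\cup\{j\})-Q(m\setminus\{j\})=\mathbb E\frac{\xi}{DD'}.$$

Here $D>0$ by (9). If $D'=0$, both scores and $\xi$ vanish, and we read every product containing $\xi$ as zero on that event.

Use the identity

$$\frac1{XX'}=1-(X+X'-2)+J,\qquad J=\frac{(X-1)^2}{X}+\frac{(X'-1)^2}{X'}+\frac{(X-1)(X'-1)}{XX'},$$

and the decomposition

$$\xi=\bar B\{p_j-h(R)\}+\bar B(Y_j-p_j)+\eta,\qquad \eta=\beta Y_j(S-\mu)-\alpha(N-\bar N).$$

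By (3) and (9), $|\mathbb E\eta|\le\beta\chi\le\delta\bar B$ and $\|\eta\|\le2K\sqrt\delta\,\bar B$. As $X+X'-2$ has mean zero,

$$|\mathbb E[\xi(X+X'-2)]|\le(2K+4K^2)\,\delta\bar B.$$

By (9), (11) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\mathbb E|\xi J|&\le\Lambda\bar D\|X-1\|^2+\Lambda\bar D'\|X'-1\|^2+\frac{\Lambda\bar D'}{\lambda R}\|X-1\|\,\|X'-1\|\\&\le\left(2K^3+\frac{K^3}{R}\right)\delta\bar B.\end{aligned}$$

Adding these errors, and using $K\ge1\ge R$, gives

$$\left|\frac{\bar D\bar D'}{\bar B}\,\Delta-\{p_j-h(R)\}\right|\le\frac{10K^3\delta}{R}\le\frac{13K^3\delta}{\pi^*}. \tag{12}$$

*Step 3: applying optimality.* If $j\notin m$, then $\Delta\le0$, so (10) and (12) give $p_j\le t^*+w$. If $j\in m$, then $\Delta\ge0$, and they give

$$p_j\ge t^*-3K^3\delta-\frac{13K^3\delta}{\pi^*}\ge t^*-w.$$

The closed-form statement follows from (1) and $0<\pi_0\le\pi^*$. ∎
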